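# Tensor Trace Norm Minimization at the Rate $O(K^{-2})$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the minimization of a smooth convex loss plus the tensor trace norm. Liu, Musialski, Wonka, and Ye proved that their FaLRTC algorithm has error $O(K^{-1})$ after $K$ iterations, and later smoothing and primal-dual methods have the same worst case order. We give an algorithm, ReLRTC, with error $O(K^{-2})$. It needs no strong convexity, error bound, or recovery assumption. The algorithm smooths each unfolding with a matrix parameter, learns these matrices from a barrier, and takes its steps in the metric they define. For unconstrained problems, such as noisy tensor completion and logistic loss models, the step has a closed form, and an iteration on a cubical tensor costs as much as a FaLRTC iteration up to logarithmic factors. For constrained problems the step is a weighted projection. We also prove two lower bounds for deterministic methods. With weighted projections, the smaller of the old and new trace norm error terms is optimal. With Euclidean projections alone, the old term cannot be improved.

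**Index Terms**—Tensor completion, trace norm, smoothing, acceleration, oracle complexity.

## 1 Introduction

Color images, videos, and reflectance measurements are naturally stored as tensors, and they are often only partly observed. A low rank model ties the missing entries to the observed ones. Liu *et al.* [16] made this model convex by defining the trace norm of a tensor as a weighted sum of the trace norms of its unfoldings. This leads to the problem

$$\min_{\mathcal X\in Q}:\quad f(\mathcal X):=f_0(\mathcal X)+\sum_{i=1}^n\alpha_i\|\mathcal X_{(i)}\|_*, \tag{1}$$

where $Q\subseteq\mathbb R^{I_1\times\cdots\times I_n}$ is convex and $f_0$ is convex with an $L$-Lipschitz gradient.

The unfoldings share their entries, so singular value shrinkage does not give the proximal map of the sum. The FaLRTC scheme of [16] therefore smooths each term. If the starting point is within distance $D$ of a minimizer $\mathcal X^*$, then [16, Theorem 1] gives

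$$f(\mathcal X^K)-f(\mathcal X^*)\le\frac{2LD^2}{cK^2}+\frac{2MD}{\sqrt c\,K},\qquad M:=\sum_i\alpha_i\sqrt{I_i}, \tag{2}$$

where $c\in(0,1)$ is a line search parameter. The loss contributes an error of order $K^{-2}$, but the trace norm contributes one of order $K^{-1}$.

This paper has two main results. 1) Given upper bounds $\sigma_i$ on the spectral norms of the unfoldings of $\mathcal X^*$, the ReLRTC algorithm attains

$$f(\mathcal X^K)-f(\mathcal X^*)=O\!\left(\frac{LD^2+\Theta}{K^2}\right),\qquad \Theta:=\sum_i\alpha_iI_i\sigma_i, \tag{3}$$

with an absolute constant. For a tensor of side $I$ and a start at zero, the number of iterations that the trace norm requires for error $\epsilon$ falls from $O(\sqrt I\,D/\epsilon)$ to $O(\sqrt I\sqrt{D/\epsilon})$. 2) For general $Q$ and fixed $n$, the optimal worst case error with weighted projections has order $\min\{MD/K,\Theta/K^2\}$ when $f_0=0$, and the weights are necessary.

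### 1.1 Notation

A tensor $\mathcal X$ has $N=I_1\cdots I_n$ entries, and its mode-$i$ unfolding $\mathcal X_{(i)}$ has $I_i$ rows. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and trace norms. The identity matrix is $\mathrm{Id}$, and $\preceq$ is the positive semidefinite order. For $H\succeq0$ we put $\|X\|_H^2=\operatorname{tr}(X^\top HX)$. Costs are counted in real arithmetic, with $O(d^3)$ operations for a $d\times d$ eigendecomposition.

### 1.2 Organization

Section 2 discusses earlier work, and Section 3 fixes the assumptions and the basic step. Section 4 develops the algorithm and states its rate. Section 5 gives the lower bounds, Section 6 compares the guarantees, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

Eq. (2) builds on the smoothing technique of Nesterov [20]. Accelerated primal-dual methods [6] have the same order $LD^2/K^2+MD/K$, and homotopy in the smoothing parameter [24] also gives $O(K^{-1})$. Gradient sliding [14] saves evaluations of $\nabla f_0$ but still handles the nonsmooth terms $O(1/\epsilon)$ times. Woodworth and Srebro [25] and Ouyang and Xu [23] showed that the order $K^{-1}$ is optimal in general proximal and bilinear oracle models.

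Faster rates are known under strong convexity [5] or a local error bound [26]. Higher order methods also pass $1/\epsilon$ for some nonsmooth problems; Bullins and Peng [4] obtain $\epsilon^{-4/5}$ for $\ell_\infty$ regression. Interior point methods [22] converge linearly for suitable losses, but they solve large Newton systems.

Our method is closest to iteratively reweighted least squares. Matrix weights for the trace norm appear in [2], [10], [18]. Krämer [12] used one weight per unfolding for a log-determinant objective, and his least squares step has the form of Eq. (6) below. Kümmerle *et al.* [13] proved linear convergence for matrix recovery under a null space property. Without such an assumption, Ene and Vladu [9] reach relative error $\epsilon$ for $\ell_1$ minimization in $m$ variables with $\tilde O(m^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ solves. We know of no earlier bound of the form of Eq. (3) for Eq. (1), even without constraints.

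## 3 The Formulation

This section states the assumptions and describes how the algorithm accesses $Q$.

### 3.1 Assumptions and Variational Form

The set $Q$ is closed and convex, and it may be unbounded. As in [16], $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. We fix a starting point $\mathcal X^0\in Q$, a minimizer $\mathcal X^*$ with value $f^*$, and positive numbers satisfying

$$D\ge\|\mathcal X^*-\mathcal X^0\|_F,\qquad\sigma_i\ge\|\mathcal X^*_{(i)}\|. \tag{4}$$

The choice $\sigma_i=\|\mathcal X^0_{(i)}\|+D$ is always valid, so Eq. (4) asks for no more knowledge of $\mathcal X^*$ than Eq. (2) does.

We use the standard variational form of the trace norm [2], [10]. For $S\succ0$ let

$$\phi(X,S)=\tfrac12\operatorname{tr}(X^\top S^{-1}X)+\tfrac12\operatorname{tr}S. \tag{5}$$

This function is jointly convex and is at least $\|X\|_*$. It tends to $\|X\|_*$ along $S=(XX^\top)^{1/2}+\varepsilon\,\mathrm{Id}$ as $\varepsilon\downarrow0$.

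### 3.2 Weighted Projection

Take a tensor $\mathcal G$ and matrices $W_i\succeq0$, at least one of them positive definite. A *weighted projection* computes

$$\arg\min_{\mathcal Z\in Q}:\quad\frac12\sum_i\|\mathcal Z_{(i)}\|_{W_i}^2-\langle\mathcal G,\mathcal Z\rangle. \tag{6}$$

The Euclidean projections in FaLRTC are the case where each $W_i$ is a multiple of $\mathrm{Id}$. Let $\mathbf W$ denote the Hessian of Eq. (6).

**No constraint:** This case includes noisy completion [11], where $f_0$ is a squared error on the observed entries. The solution $\mathbf W^{-1}\mathcal G$ is given by fast diagonalization [17]. Write $W_i=U_i\operatorname{diag}(b_i)U_i^\top$. Multiply $\mathcal G$ by $U_i^\top$ along each mode, divide entry $(k_1,\dots,k_n)$ by $\sum_ib_{i,k_i}$, and multiply by $U_i$ along each mode. The cost is $O(N\sum_iI_i+\sum_iI_i^3)$.

**Noiseless completion:** If $Q=\{\mathcal Z:\mathcal Z_\Omega=\mathcal T_\Omega\}$, the solution is $\mathbf W^{-1}(\mathcal G+\mathcal Y)$. Here $\mathcal Y$ is supported on $\Omega$ and solves a positive definite system of order $|\Omega|$. Forming and factoring this system takes $|\Omega|$ applications of $\mathbf W^{-1}$ and $O(|\Omega|^3)$ further operations. Each projection then takes two applications of $\mathbf W^{-1}$ and $O(|\Omega|^2)$ operations. ReLRTC needs only $O(\log K)$ factorizations.

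## 4 A Reweighted Low Rank Tensor Completion (ReLRTC) Algorithm

The analysis of scalar smoothing allows curvature $1/\mu$ in every direction, although the trace norm is much flatter along large singular values. ReLRTC learns a metric that reflects this. Section 4.1 constructs a smoothing adapted to a given metric. Section 4.2 treats the resulting smooth problem, and Section 4.3 updates the metric.

### 4.1 Smoothing with a Matrix Parameter

Consider matrices $X$ with $d$ rows. Fix $0<\mu\le\sigma$, an integer $p\ge1$ with $2^p\ge\sigma/\mu$, and a matrix $0\prec A\preceq\sigma\,\mathrm{Id}$. Define

$$\begin{aligned}P(S)&=\frac{\mu}{2p}\operatorname{tr}\big[(AS^{-1})^p\big],\\ \Gamma(X,S)&=\phi(X,S)+P(S)-\frac\mu2\log\det S,\\ g(X)&=\min_{S\succ0}\Gamma(X,S).\end{aligned} \tag{7}$$

The penalty $P$ is small when $S\succeq A$, and it forces the minimizer to satisfy $S\succeq A/2$. This makes $g$ smooth in the metric $A^{-1}$, with a constant independent of $\mu$. The log-determinant is the usual interior point barrier [22], and it will supply the next metric.

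Since $A$ and $XX^\top$ need not commute, we evaluate $g$ by an iteration on $d\times d$ matrices. Put $\mathbf R(C)=\frac\mu2\mathrm{Id}+(\frac{\mu^2}4\mathrm{Id}+C)^{1/2}$.

**Algorithm 1** Evaluating the Smoothed Norm

*Input:* $X$, $A$, $\mu$, $p$, and a tolerance $\eta$.

1. Set $S=\mathbf R(XX^\top)+A$.
2. Set $B=\mu(AS^{-1})^{p-1}A$ and $\hat S=\mathbf R(XX^\top+B)$.
3. Set $v=\phi(X,\hat S)+\frac12\operatorname{tr}(B\hat S^{-1})-(p-1)P(S)-\frac\mu2\log\det\hat S$.
4. If $\Gamma(X,S)-v\le\eta$, return $\hat S$ and the affine function $\ell(X')=v+\langle\hat S^{-1}X,X'-X\rangle$.
5. Replace $S$ by $S^{1/2}(S^{-1/2}\hat SS^{-1/2})^{1/p}S^{1/2}$ and go to line 2.

**Lemma 1.** *The function $g$ is convex. If $0<\eta\le\mu/(4p^2)$, Algorithm 1 stops within $2+p\log(pd\sigma/\eta)$ rounds. For all $X'$ and all $S'\succeq A$, its output satisfies*

$$\ell(X')\le g(X')\le\ell(X')+2\|X'-X\|_{A^{-1}}^2+2\eta, \tag{8}$$

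$$\phi(X,\hat S)+\frac\mu2\operatorname{tr}(\hat S^{-1}S')\le\phi(X',S')+\ell(X)-\ell(X')+\mu d. \tag{9}$$

Once $XX^\top$ is known, each round costs $O(d^3)$.

### 4.2 Solving the Smooth Problem

To use Eq. (9), we need to control the linearized gap $\ell(X)-\ell(X')$. Let $|\cdot|$ be a norm induced by an inner product, and let $F$ be convex and continuous on $Q$. Suppose that for each $w\in Q$ we can compute an affine function $\ell_w$ with

$$\ell_w(z)\le F(z)\le\ell_w(z)+\tfrac12|z-w|^2+\delta\qquad\text{for all }z\in Q. \tag{10}$$

This is an inexact oracle in the sense of [7]. We add a small quadratic term, as in [21], run the accelerated iteration of [3], and average over the second half of the run.

**Algorithm 2** Reducing the Linearized Gap

*Input:* $z_0\in Q$, $\lambda\in(0,1]$, and an integer $T\ge20/\sqrt\lambda$.

1. Set $x_0=z_0$.
2. For $k=0,\dots,2T-1$, put $\tau_k=2/(k+2)$ and compute

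$$\begin{aligned}w_k&=(1-\tau_k)x_k+\tau_kz_k,\qquad\ell_k=\ell_{w_k},\\ \tilde\ell_k(z)&=\ell_k(z)+\tfrac\lambda2\big(|z-z_0|^2-|z-w_k|^2\big),\\ z_{k+1}&=\arg\min_{z\in Q}\ \tilde\ell_k(z)+\tau_k|z-z_k|^2,\\ x_{k+1}&=(1-\tau_k)x_k+\tau_kz_{k+1}.\end{aligned}$$

For $T\le k<2T$, let $\omega_k$ be proportional to $k+2$, with $\sum_k\omega_k=1$.

**Lemma 2.** *For every $u\in Q$,*

$$\sum_{k=T}^{2T-1}\omega_k\big(\ell_k(w_k)-\ell_k(u)\big)\le\lambda|u-z_0|^2+96T\delta. \tag{11}$$

### 4.3 The ReLRTC Algorithm

The algorithm works in stages and keeps a tensor $\mathcal X$ and one weight matrix $H_i$ per mode. A stage searches over the contracted set $\frac14\mathcal X+\frac34Q$, a device also used in [8]. Retaining a quarter of the old point keeps the bias caused by $P$ small.

**Algorithm 3** ReLRTC: Reweighted Low Rank Tensor Completion

*Input:* $\mathcal X^0$, $L$, and $\sigma_1,\dots,\sigma_n$.

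Initialize $H_i=\sigma_i^{-1}\mathrm{Id}$ and

$$\mathcal X=\arg\min_{\mathcal Z\in Q}\ \langle\nabla f_0(\mathcal X^0),\mathcal Z\rangle+\frac L2\|\mathcal Z-\mathcal X^0\|_F^2+\sum_i\frac{\alpha_i}{2\sigma_i}\|\mathcal Z\|_F^2. \tag{12}$$

For stages $j=1,2,\dots$, do the following.

1. Set $\lambda=2^{-j}/48$, $T=\lceil140\cdot2^{j/2}\rceil$, and $p=j$.
2. Set $A_i=\frac14H_i^{-1}$, $\mu_i=2^{-j}\sigma_i$, and $\eta_i=\mu_i/(400T)$. Define $g_i$ by Eq. (7) with these parameters.
3. Put $\mathcal V(\mathcal Z)=\frac14\mathcal X+\frac34\mathcal Z$ and $F(\mathcal Z)=f_0(\mathcal V(\mathcal Z))+\sum_i\alpha_ig_i(\mathcal V(\mathcal Z)_{(i)})$.
4. Let $z_0$ minimize $q(\mathcal Z)=L\|\mathcal Z-\mathcal X^0\|_F^2+9\sum_i\alpha_i\|\mathcal Z_{(i)}\|_{H_i}^2$ over $Q$.
5. Run Algorithm 2 on $F$ with the norm $|\mathcal Z|^2=L\|\mathcal Z\|_F^2+9\sum_i\alpha_i\|\mathcal Z_{(i)}\|_{H_i}^2$. To form $\ell_k$, replace $f_0$ by its tangent at $\mathcal V_k=\mathcal V(w_k)$, and replace each $g_i$ by the affine function that Algorithm 1 returns at $(\mathcal V_k)_{(i)}$. Call the returned matrices $\hat S_{k,i}$.
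6. Update $\mathcal X=\sum_k\omega_k\mathcal V_k$ and $H_i=\sigma_i^{-1}\mathrm{Id}+\sum_k\omega_k\hat S_{k,i}^{-1}$.

Every minimization over $Q$ is a weighted projection, and we count each as one iteration. Within a stage, their Hessians agree up to a scalar. Let $\mathcal X^K\in Q$ be the tensor $\mathcal X$ held after $K$ iterations.

**Theorem 1.** *Under the assumptions of Section 3.1, there is an absolute constant $C$ such that, for every $K\ge1$,*

$$f(\mathcal X^K)-f(\mathcal X^*)\le\frac C{K^2}\Big(LD^2+\sum_{i=1}^n\alpha_iI_i\sigma_i\Big). \tag{13}$$

*Each iteration uses one weighted projection, at most one gradient of $f_0$, and*

$$O\Big(N\sum_iI_i+\sum_iI_i^3\log^2(2I_iK)\Big) \tag{14}$$

*further operations. If $Q$ is the whole space, Eq. (14) also covers the projection.*

## 5 Lower Bounds

We now take $f_0=0$, $n\ge2$, and $I_1=\dots=I_n=I$, with arbitrary weights $\alpha_i$ and a common bound $\sigma_i=\sigma$. Thus $M=\sqrt I$ and $\Theta=I\sigma$. A method is given these parameters and $\mathcal X^0\in Q$. It learns about $Q$ only through $K$ projections, and it must return a point $\mathcal X^K\in Q$. All other computation is free.

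**Theorem 2.** *Let $K\ge1$ and $m=K+2$.*

*(a) Let $D,\sigma>0$ and $I=4^{2m+1}$. For every deterministic method using weighted projections, there is an instance with compact convex $Q$ that satisfies Eq. (4) and*

$$f(\mathcal X^K)-f^*\ge\min\Big\{\frac{MD}{8nm},\ \frac{\Theta}{96n^2m^2}\Big\}. \tag{15}$$

*(b) Let $I=8m^2$, $D=\sqrt I$, and $\sigma=2$. For every deterministic method using Euclidean projections, there is an instance with compact convex $Q$ that satisfies Eq. (4) and*

$$f(\mathcal X^K)-f^*\ge\frac{MD}{8m}=\frac{\Theta}{16m}. \tag{16}$$

By part (b), no deterministic method that accesses a general $Q$ as FaLRTC does can satisfy Eq. (13).

## 6 Comparison of the Guarantees

**Unconstrained problems:** Let all modes have size $I$, and take $\mathcal X^0=0$ and $\sigma_i=D$. Table 1 compares Eq. (2) with Theorem 1. For $n\ge3$, the costs per iteration have the same order whenever $\log^2(2IK)\le I^{n-2}$.

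TABLE 1: Orders of complexity for error $\epsilon$, apart from the cost of evaluating the loss and its gradient.

| Method | Iterations | Operations per iteration |
|---|---|---|
| FaLRTC [16], primal-dual [6] | $\sqrt{LD^2/\epsilon}+\sqrt I\,(D/\epsilon)$ | $nI^{n+1}$ |
| ReLRTC | $\sqrt{LD^2/\epsilon}+\sqrt I\,(D/\epsilon)^{1/2}$ | $nI^{n+1}+nI^3\log^2(2IK)$ |

**Arbitrary starting points:** The new term has smaller order once $K$ exceeds $\Theta/(MD)$. For $f_0=0$, running both ReLRTC and fixed step FaLRTC and keeping the better output gives error $O(\min\{MD/K,\Theta/K^2\})$. Theorem 2(a) matches this up to a factor depending only on $n$. In particular, the dependence on $\sigma_i$ in Eq. (13) cannot be replaced by a dependence on $D$ alone.

## 7 Conclusion

Smoothing with matrix parameters improves the worst case rate for tensor trace norm minimization from $K^{-1}$ to $K^{-2}$. Without constraints, this requires only the same kind of linear algebra as FaLRTC. For noiseless completion it requires the additional factorizations of Section 3.2.

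The results concern orders of complexity. The proof gives the unoptimized value $C=8\cdot10^6$, and we make no claim about practical running time. The lower bounds use general convex sets in high dimension. They leave open whether the completion constraint admits the rate $K^{-2}$ with cheaper iterations.

## Appendix A: Proof of Lemma 1

We use two standard facts. The map $C\mapsto\operatorname{tr}\psi(C)$ is convex when the scalar function $\psi$ is convex. The Lieb–Thirring inequality [15] states that $\operatorname{tr}[(CR)^p]\le\operatorname{tr}(C^pR^p)$ for $C,R\succeq0$ and integers $p\ge1$.

Since $P(S)=\frac\mu{2p}\operatorname{tr}[(A^{-1/2}SA^{-1/2})^{-p}]$, the function $P$ is convex both in $S$ and in $S^{-1}$. Also,

$$0\le P(S)\le\mu d/2\qquad\text{when }S\succeq A. \tag{17}$$

Hence $\Gamma$ is jointly convex and $g$ is convex. The minimum defining $g$ is attained, because $\operatorname{tr}S-\mu\log\det S$ has compact sublevel sets and the other terms are nonnegative.

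**Lower model.** Consider any round, and define $\ell$ as in line 4. The matrix $B$ is positive definite, and $\operatorname{tr}(BS^{-1})=2pP(S)$. The tangent of $P$ in the variable $S^{-1}$ gives

$$P(S')\ge\underline P(S'):=\tfrac12\operatorname{tr}(BS'^{-1})-(p-1)P(S).$$

We have $\hat S^2-\mu\hat S=XX^\top+B$. Therefore the gradient of the jointly convex function $\phi+\underline P$ at $(X,\hat S)$ is $(\hat S^{-1}X,\frac\mu2\hat S^{-1})$. For all $X'$ and $S'\succ0$, it follows that

$$\phi(X',S')+P(S')\ge\phi(X,\hat S)+\underline P(\hat S)+\ell(X')-\ell(X)+\frac\mu2\big(\operatorname{tr}(\hat S^{-1}S')-d\big). \tag{18}$$

Subtract $\frac\mu2\log\det S'$ from both sides. If $t_1,\dots,t_d>0$ are the eigenvalues of $\hat S^{-1}S'$, we obtain

$$\Gamma(X',S')\ge\ell(X')+\frac\mu2\sum_a(t_a-1-\log t_a)\ge\ell(X'). \tag{19}$$

Thus $g\ge\ell$, and in particular $g(X)\ge v$.

**Number of rounds.** The argument is in the spirit of iterative refinement [1]. Let $R=S^{-1/2}\hat SS^{-1/2}$ and $S^+=S^{1/2}R^{1/p}S^{1/2}$. Applying $t^{1/p}\le1-\frac1p+\frac tp$ to $R$ and $R^{-1}$ gives

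$$S^+\preceq(1-\tfrac1p)S+\tfrac1p\hat S,\qquad(S^+)^{-1}\preceq(1-\tfrac1p)S^{-1}+\tfrac1p\hat S^{-1}.$$

Moreover, $\log\det S^+=(1-\frac1p)\log\det S+\frac1p\log\det\hat S$. With $C=S^{-1/2}AS^{-1/2}$ we have $B=\mu S^{1/2}C^pS^{1/2}$, so the Lieb–Thirring inequality gives

$$\begin{aligned}P(S^+)&=\frac\mu{2p}\operatorname{tr}\big[(CR^{-1/p})^p\big]\le\frac\mu{2p}\operatorname{tr}(C^pR^{-1})\\&=\frac1{2p}\operatorname{tr}(B\hat S^{-1})=(1-\tfrac1p)P(S)+\tfrac1p\underline P(\hat S).\end{aligned}$$

Together these relations yield

$$\Gamma(X,S^+)\le\Gamma(X,S)-\tfrac1p\big(\Gamma(X,S)-v\big). \tag{20}$$

Let $\xi_t=\Gamma(X,S)-g(X)\ge0$ after $t$ updates. Since $v\le g(X)$, Eq. (20) gives $\xi_{t+1}\le(1-1/p)\xi_t$. It also gives $\Gamma(X,S)-v\le p\xi_t$.

The matrix $\mathbf R(XX^\top)$ minimizes $\Gamma(X,\cdot)-P$, and this minimum is at most $g(X)$. Adding $A$ to it increases $\Gamma(X,\cdot)-P$ by at most $\frac12\operatorname{tr}A$. By Eq. (17), $\xi_0\le\frac12\operatorname{tr}A+\frac12\mu d\le d\sigma$. The stopping test therefore holds once $t\ge p\log(pd\sigma/\eta)$.

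**Proof of Eq. (9).** In the last round, use Eq. (19) with $(X',S')=(X,S)$. It gives $\sum_a(t_a-1-\log t_a)\le1/(2p^2)$. Since $t-1-\log t\ge(1-t)^2/2$ on $(0,1]$, every $t_a$ is at least $1-1/p$. Hence $\hat S^{-1}\succeq(1-1/p)S^{-1}$, which implies $\underline P(\hat S)\ge0$. Eqs. (17) and (18) now give Eq. (9).

**Upper bound in Eq. (8).** Let $\bar S$ minimize $\Gamma(X,\cdot)$. Stationarity reads

$$\mathrm{Id}=\bar S^{-1}XX^\top\bar S^{-1}+\mu\bar S^{-1}(A\bar S^{-1})^p+\mu\bar S^{-1}.$$

Drop the first and last terms on the right, and multiply by $A^{1/2}$ on both sides. This gives $(A^{1/2}\bar S^{-1}A^{1/2})^{p+1}\preceq A/\mu\preceq2^p\,\mathrm{Id}$, so $\bar S^{-1}\preceq2A^{-1}$. Using $\bar S$ as a trial matrix at $X\pm\Delta$, we get

$$g(X+\Delta)+g(X-\Delta)\le2g(X)+2\|\Delta\|_{A^{-1}}^2.$$

Finally, $g(X)\le\ell(X)+\eta$ and $g(X-\Delta)\ge\ell(X-\Delta)=2\ell(X)-\ell(X+\Delta)$. Taking $\Delta=X'-X$ completes the proof. ∎

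## Appendix B: Proof of Lemma 2

Let $G=F+\frac\lambda2|\cdot-z_0|^2$, and let $z^*$ be its minimizer on $Q$. After subtracting a constant from $F$ and all $\ell_w$, we may assume $G(z^*)=0$. The function $\tilde\ell_k$ is affine. Since $\lambda\le1$, Eq. (10) gives

$$\tilde\ell_k(z)\le G(z)\le\tilde\ell_k(z)+|z-w_k|^2+\delta\qquad(z\in Q). \tag{21}$$

A model with this property exists at every point of $Q$.

**Potential.** For $u\in Q$, Eq. (21) and the optimality of $z_{k+1}$ give

$$\begin{aligned}G(x_{k+1})&\le(1-\tau_k)\tilde\ell_k(x_k)+\tau_k\big[\tilde\ell_k(z_{k+1})+\tau_k|z_{k+1}-z_k|^2\big]+\delta\\&\le(1-\tau_k)G(x_k)+\tau_k\tilde\ell_k(u)+\tau_k^2\big(|u-z_k|^2-|u-z_{k+1}|^2\big)+\delta.\end{aligned}$$

Put $E_k(u)=\frac{k(k+2)}4G(x_k)+|u-z_k|^2\ge0$. Dividing by $\tau_k^2$ and using $(k+1)(k+3)\le(k+2)^2$, we obtain

$$E_{k+1}(u)\le E_k(u)+\frac{k+2}2\tilde\ell_k(u)+\frac{(k+2)^2}4\delta. \tag{22}$$

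Since $T\ge20$, we have $\sum_{k<2T}(k+2)^2/4\le\frac23(T+1)^3\le T^3$. Let $\rho=|z^*-z_0|$ and $r^2=\rho^2+T^3\delta$. Because $\tilde\ell_k(z^*)\le0$, Eq. (22) gives $E_k(z^*)\le r^2$. Each $x_k$ is a convex combination of $z_0,\dots,z_k$, so for $1\le k\le2T$,

$$|z_k-z^*|\le r,\qquad|x_k-z^*|\le r,\qquad G(x_k)\le4r^2/k^2.$$

**Values at the query points.** Let $T\le k<2T$. Then

$$w_k-x_k=\tau_k(z_k-x_k)=\frac{k-1}{k+2}(x_k-x_{k-1}).$$

So $|w_k-x_k|\le4r/T$. The point $2x_k-w_k$ lies between $x_{k-1}$ and $x_k$, so it is in $Q$ and $G$ is nonnegative there. Add the upper bounds given by the model at $x_k$ for the points $w_k$ and $2x_k-w_k$. The result is

$$G(w_k)\le2G(x_k)+2|w_k-x_k|^2+2\delta\le41r^2/T^2. \tag{23}$$

**Values at the comparison point.** We have

$$E_T(u)\le r^2+(|u-z_0|+2r)^2\le9r^2+2|u-z_0|^2.$$

Sum Eq. (22) over $T\le k<2T$ and use $\sum_{k=T}^{2T-1}(k+2)/2\ge\frac34T^2$. This gives

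$$-\sum_k\omega_k\tilde\ell_k(u)\le\big(14r^2+3|u-z_0|^2\big)/T^2. \tag{24}$$

**Removing the quadratic term.** Strong convexity gives $\frac\lambda2|w_k-z^*|^2\le G(w_k)$, and hence $\frac\lambda4\rho^2\le\frac\lambda2|w_k-z_0|^2+G(w_k)$. By the definition of $\tilde\ell_k$,

$$\begin{aligned}\ell_k(w_k)-\ell_k(u)&\le G(w_k)-\tfrac\lambda2|w_k-z_0|^2-\tilde\ell_k(u)+\tfrac\lambda2|u-z_0|^2\\&\le2G(w_k)-\tfrac\lambda4\rho^2-\tilde\ell_k(u)+\tfrac\lambda2|u-z_0|^2.\end{aligned}$$

By Eqs. (23) and (24), the left side of Eq. (11) is at most

$$\Big(\frac{96}{T^2}-\frac\lambda4\Big)\rho^2+\Big(\frac\lambda2+\frac3{T^2}\Big)|u-z_0|^2+96T\delta.$$

The lemma follows from $T^2\ge400/\lambda$. ∎

## Appendix C: Proof of Theorem 1

For $S=(S_1,\dots,S_n)$, define the jointly convex function

$$\Phi(\mathcal X,S)=f_0(\mathcal X)+\sum_i\alpha_i\phi(\mathcal X_{(i)},S_i)\ge f(\mathcal X).$$

For the analysis, set $S_i=\sigma_i\mathrm{Id}$ initially and $S_i=\sum_k\omega_k\hat S_{k,i}$ at the end of each stage. Operator convexity of the inverse shows that, throughout the run,

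$$H_i\succeq S_i^{-1},\qquad H_i\succeq\sigma_i^{-1}\mathrm{Id}. \tag{25}$$

Let $S_i^*=(\mathcal X^*_{(i)}\mathcal X^{*\top}_{(i)})^{1/2}$. Eq. (4) gives

$$(S_i^*)^2\preceq\sigma_iS_i^*,\qquad\sum_i\alpha_i\operatorname{tr}S_i^*\le\Theta. \tag{26}$$

After stage $j$, with $j=0$ for the initialization, put

$$e_j=\Phi(\mathcal X,S)-f^*,\qquad h_j=\sum_i\alpha_i\sigma_i\operatorname{tr}(H_iS_i^*),\qquad\Psi_j=e_j+\tfrac38\,2^{-j}h_j.$$

The term $e_j$ bounds the error, and $h_j\ge0$ controls the size of $\mathcal X^*$ in the current metric. With $E=LD^2+\Theta$, we show that $\Psi_j\le4\cdot2^{-j}E$.

**Initialization.** Compare the minimizer in Eq. (12) with $\mathcal X^*$. Smoothness and convexity of $f_0$ give

$$\Phi(\mathcal X,S)\le f_0(\mathcal X^*)+\frac L2D^2+\sum_i\frac{\alpha_i}{2\sigma_i}\|\mathcal X^*\|_F^2+\frac\Theta2\le f^*+\frac E2,$$

where we used $\|\mathcal X^*\|_F^2\le\sigma_i\|\mathcal X^*_{(i)}\|_*$. Since $h_0\le\Theta$, we have $\Psi_0\le E$.

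**The linearized gap in stage $j$.** Let $\mathcal X,S,H$ denote the values at the start of the stage. By Eq. (25), $A_i\preceq\sigma_i\mathrm{Id}$. Also $2^p=\sigma_i/\mu_i$ and $400T\ge4j^2$, so Lemma 1 applies.

The map $\mathcal V$ scales differences by $3/4$, and $A_i^{-1}=4H_i$. Hence Eq. (8) implies Eq. (10) with $\delta=2\sum_i\alpha_i\eta_i$. This choice satisfies $96T\delta\le\frac12\,2^{-j}\Theta$.

The quadratic part of $q$ is $|\cdot|^2$, and $q\ge0$. The optimality of $z_0$ and Eq. (26) give

$$|\mathcal X^*-z_0|^2\le q(\mathcal X^*)-q(z_0)\le LD^2+9h_{j-1}.$$

Lemma 2 therefore yields

$$\sum_k\omega_k\big(\ell_k(w_k)-\ell_k(\mathcal X^*)\big)\le2^{-j}\Big(\frac{LD^2}{48}+\frac3{16}h_{j-1}+\frac\Theta2\Big). \tag{27}$$

**Contraction.** In each mode, apply Eq. (9) with

$$X'=\mathcal V(\mathcal X^*)_{(i)},\qquad S'=\tfrac14S_i+\tfrac34(S_i^*+\varepsilon\,\mathrm{Id}).$$

Here $S'\succeq A_i$ by Eq. (25), and $S'\succeq\frac34S_i^*$. Multiply by $\alpha_i$, sum over $i$, and add the inequality

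$$f_0(\mathcal V_k)\le f_0(\mathcal V(\mathcal X^*))+\langle\nabla f_0(\mathcal V_k),\mathcal V_k-\mathcal V(\mathcal X^*)\rangle.$$

Use convexity of $\Phi$ on the right side and let $\varepsilon\downarrow0$. We obtain

$$\Phi(\mathcal V_k,\hat S_k)-f^*+\tfrac38\,2^{-j}\sum_i\alpha_i\sigma_i\operatorname{tr}(\hat S_{k,i}^{-1}S_i^*)\le\tfrac14e_{j-1}+\ell_k(w_k)-\ell_k(\mathcal X^*)+2^{-j}\Theta.$$

Now average with the weights $\omega_k$. By convexity of $\Phi$, the update of $H_i$, and Eq. (26), the averaged left side is at least $e_j+\frac38\,2^{-j}(h_j-\Theta)$. Since $\frac3{16}\,2^{-j}=\frac14\cdot\frac38\,2^{-(j-1)}$, Eq. (27) gives

$$\Psi_j\le\tfrac14\Psi_{j-1}+2^{-j}\Big(\frac{LD^2}{48}+\frac{15}8\Theta\Big)\le\tfrac14\Psi_{j-1}+2\cdot2^{-j}E.$$

By induction, $\Psi_j\le4\cdot2^{-j}E$.

**Counting iterations.** The initialization and the first $J$ stages use

$$1+\sum_{j=1}^J\big(2\lceil140\cdot2^{j/2}\rceil+1\big)\le1000\cdot2^{J/2}$$

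iterations. If $J\ge0$ is the last stage completed within $K$ iterations, then $K<1000\cdot2^{(J+1)/2}$. Hence

$$f(\mathcal X^K)-f^*\le\Psi_J\le8\cdot10^6E/K^2.$$

Every stage begun within $K$ iterations has $2^j=O(K^2)$. So $p=O(\log2K)$ and $\sigma_i/\eta_i=O(K^3)$, and Algorithm 1 takes $O(\log^2(2I_iK))$ rounds in mode $i$. Forming $XX^\top$ and multiplying an unfolding by an $I_i\times I_i$ matrix each cost $O(NI_i)$. This proves Eq. (14). The last assertion follows from Section 3.2. ∎

## Appendix D: Proof of Theorem 2

Both parts use the resisting oracle technique [19] with a chain of the kind used in [25]. In this appendix, $|\cdot|$ is the ordinary Euclidean norm.

**A chain of hidden directions.** Let $u_1,\dots,u_m$ be nonzero orthogonal vectors, and likewise $v_1,\dots,v_m$, with $|u_j|=|v_j|$. For $t\in[0,1]^m$ and $t_0=1$, define $c(t)=(a(t),e(t))$ by

$$a(t)=\frac12\sum_{j=1}^m(t_{j-1}+t_j)u_j,\qquad e(t)=\frac12\sum_{j=1}^m(t_{j-1}-t_j)v_j.$$

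Let $\mathcal C$ be the set of these points. We can write $c(t)=d_0+\sum_{j=1}^mt_jd_j$, where

$$d_j=\tfrac12(u_j+u_{j+1},\ v_{j+1}-v_j)$$

and $u_0,v_0,u_{m+1},v_{m+1}$ are zero. The vectors $d_0,\dots,d_m$ are orthogonal. Thus the projection of $y$ onto $\mathcal C$ is found by clipping each $\langle y,d_j\rangle/|d_j|^2$ to $[0,1]$. Moreover,

$$|c(t)-c(0)|^2\le|c(t)|^2\le\sum_j|u_j|^2. \tag{28}$$

Consider a deterministic method that receives $c(0)$ and makes $K$ Euclidean projections onto $\mathcal C$. Regard its output as query $K+1=m-1$. Choose $u_1,v_1$ at the start. After query $y_k$, choose $u_{k+1},v_{k+1}$ so that $(u_{k+1},0)$ and $(0,v_{k+1})$ are orthogonal to $y_1,\dots,y_k$.

Then $\langle y_k,d_j\rangle=0$ for all $j>k$. So the answer to query $k$ depends only on vectors already chosen, and it is correct for the final set $\mathcal C$. A feasible output equals its own projection and therefore has $t_m=0$. At the output,

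$$\sum_{j=1}^m|t_{j-1}-t_j|\ge1. \tag{29}$$

In contrast, the feasible point with $t=(1,\dots,1)$ has $e=0$.

**Part (a).** We embed $\mathcal C$ so that every weighted projection becomes a Euclidean one. After permuting the modes, assume $\alpha_1\ge1/n$. Put

$$s=\sigma/3,\qquad r=\min\{D/\sqrt I,\ s/(4nm)\}.$$

Choose $u_j,v_j\in\mathbb R^{2m}$ of length $r/\sqrt m$. This is possible because each must satisfy at most $2m-2$ orthogonality conditions.

Take the Jordan–Wigner matrices

$$\gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes j}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathrm{Id}_2^{\otimes(2m-j)},\qquad0\le j\le2m.$$

They are symmetric, have zero diagonal, square to $\mathrm{Id}$, and anticommute pairwise. Write $\gamma(a)=\sum_{j=1}^{2m}a_j\gamma_j$, and define the $I\times I$ matrices

$$\Delta=\gamma(a)\otimes\mathrm{Id}+\gamma_0\otimes\gamma(e),\qquad Y=s\,\gamma_0\otimes\mathrm{Id}+\Delta,\qquad X=s\,\mathrm{Id}+Y.$$

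Anticommutation gives

$$\Delta^2=(|a|^2+|e|^2)\,\mathrm{Id},\qquad Y^2=(s^2+|a|^2+|e|^2)\,\mathrm{Id}+2s\,\mathrm{Id}\otimes\gamma(e). \tag{30}$$

Let $\mathcal X(a,e)$ have entry $X_{jk}$ at position $(j,k,\dots,k)$ and zeros elsewhere. Set $Q=\mathcal X(\mathcal C)$ and $\mathcal X^0=\mathcal X(c(0))$.

The Gram matrix $\mathcal X_{(i)}\mathcal X_{(i)}^\top$ is $X^2$ if $i=1$ or $n=2$. Otherwise it is the diagonal part of $X^2$. In the same way, Eq. (30) shows that every Gram matrix of $\mathcal X(a,e)-\mathcal X(0,0)$ equals $(|a|^2+|e|^2)\mathrm{Id}$.

The objective in Eq. (6) is therefore $\frac12(\sum_i\operatorname{tr}W_i)(|a|^2+|e|^2)$ plus an affine function determined by the query. So a weighted projection onto $Q$ is a Euclidean projection onto $\mathcal C$, and Eq. (29) applies. By Eq. (28), all points of $Q$ lie within distance $\sqrt I\,r\le D$ of $\mathcal X^0$. Their unfoldings have spectral norm at most $2s+r\le\sigma$.

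It remains to evaluate $f$. Diagonalizing $\gamma(e)$ splits $Y$ into equally many blocks of the two forms $(s\pm|e|)\gamma_0+\gamma(a)$. These blocks are traceless and square to $\kappa_\pm^2\mathrm{Id}$, where $\kappa_\pm=\sqrt{(s\pm|e|)^2+|a|^2}$. Hence

$$\|X\|_*=\frac I2\big(\max\{s,\kappa_+\}+\max\{s,\kappa_-\}\big).$$

For $n\ge3$, Eq. (30) and the zero diagonal of $Y$ show that each other unfolding has trace norm $I\sqrt{2s^2+|a|^2+|e|^2}$. With $\bar f=f(\mathcal X(0,0))$, these formulas give

$$f(\mathcal X(a,e))\ge\bar f+\frac{I|e|}{2n},\qquad f(\mathcal X(a,0))\le\bar f+\frac{I|a|^2}{2s}.$$

At the output, Eq. (29) and the Cauchy–Schwarz inequality give $|e|\ge r/(2m)$. Comparing with $t=(1,\dots,1)$, we conclude that

$$f(\mathcal X^K)-f^*\ge\frac{Ir}{4nm}-\frac{Ir^2}{2s}\ge\frac{Ir}{8nm}.$$

This is Eq. (15).

**Part (b).** Divide $\mathbb R^{I/2}$ into $m$ blocks of $4m$ coordinates, and take $u_j=v_j$ supported on block $j$. Require this vector to have zero sum and to meet the orthogonality conditions of the chain. These are fewer than $2m$ homogeneous linear equations. Choose $u_j$ as a vertex of the corresponding section of $[-1,1]^{4m}$. At least $2m$ of its entries are then $\pm1$, so $\|u_j\|_1\ge2m$.

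Let $\mathcal X(a,e)$ be the diagonal tensor with diagonal $(\mathbf 1+a,e)$. Again set $Q=\mathcal X(\mathcal C)$ and $\mathcal X^0=\mathcal X(c(0))$. This embedding is an isometry, so Euclidean projections onto $Q$ reduce to those onto $\mathcal C$. On $\mathcal C$, all entries of $a$ and $e$ lie in $[-1,1]$. Together with Eq. (28), this verifies Eq. (4) for $\sigma=2$ and $D=\sqrt I$.

Every unfolding has trace norm $\|\mathbf 1+a\|_1+\|e\|_1=I/2+\|e\|_1$, so $f^*=I/2$. At the output, Eq. (29) gives $\|e\|_1\ge m=I/(8m)$. Since $MD=I$ and $\Theta=2I$, this is Eq. (16). ∎
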